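# The Complexity of Evaluation and Learning in Two-Player Symmetric Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many competitions, each player privately commits one deterministic stationary strategy of a stochastic game. Good candidates are defined on the resulting meta-game, through its Nash or sink equilibria, and are sought by self-play. This paper determines how hard they are to find, for every fixed discount factor. First, optimal commitment in symmetric zero-sum games is EXP-complete, so no polynomial-time algorithm exists, although value iteration solves the underlying games efficiently. A constant-accuracy version is NP-hard. Second, finding even one strategy in a best-response sink equilibrium is PSPACE-complete, already for symmetric zero-sum games that last two steps. Third, the same task for better responses is PSPACE-complete in symmetric general-sum games, but takes polynomial time in symmetric zero-sum games. The first result rests on the observation that commitment lets a fully observable game simulate hidden information.

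**Index Terms.** Stochastic games, meta-games, self-play, sink equilibrium, computational complexity

## I. Introduction

*Problem description and motivation:* A common approach to multi-agent reinforcement learning treats whole policies as the pure strategies of a normal-form *meta-game*. Population methods look for a Nash equilibrium of this game [2], [3], and response-graph methods look for its sink equilibria [4], [5]. Yan *et al.* [1] developed the second approach for a player who must commit a deterministic stationary strategy to a symmetric stochastic game. They introduced the best-dominating (BD) and non-dominated (ND) metrics, and gave conditions under which two forms of self-play eventually return preferred strategies.

The meta-game is exponentially larger than the stochastic game, and the purpose of self-play is to avoid enumerating it. There is reason to hope that this can be done. Each best response solves a Markov decision process, and zero-sum stochastic games yield to value iteration [6]. We ask whether any algorithm can find the strategies worth committing in time polynomial in the size of the stochastic game.

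*Literature review:* Sink equilibria were introduced in [4]. For a game given by its payoff table, they are found by graph search. Recent work relates them to learning dynamics [7], [8]. In particular, a zero-sum game has a unique better-response sink, which contains the supports of its Nash equilibria [7]. Recognizing members of a sink is PSPACE-complete in graphical games [9] and in several other succinct classes [10]. Those constructions use a growing number of players.

For stochastic games, approximate Markov perfect equilibrium is PPAD-complete [11], and related hardness persists with a single controller [12]. These results concern strategies that randomize afresh at every visit to a state. Other lower bounds concern particular algorithms. Alternating best responses can cycle [13], double oracle can take exponentially many rounds [14], and predicting the path of a policy iteration algorithm can be PSPACE-complete [15]. Such bounds leave open whether a different algorithm reaches the same target quickly.

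Zero-sum games given by arbitrary circuits are EXP-complete [16], as are refereed games with private messages [17]. A stochastic game is much more restricted, since its state is public and its transition table is explicit. The distinction between randomizing once and randomizing at every visit is familiar from games with absent-mindedness [18]. We are not aware of an earlier complexity classification for meta-games of stochastic games.

*Contributions:* The following results hold for every fixed rational discount factor.

1. Optimal commitment is EXP-complete in symmetric zero-sum games with at most three actions per state. Sampling from a commitment that is optimal up to a suitable constant is NP-hard.
2. Finding any strategy preferred by the BD metric, or learnt in the long run by strictly best-response self-play, is PSPACE-complete. This holds for symmetric zero-sum games with two steps and unique best responses, whose Nash equilibria are computable in polynomial time.
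3. Finding any strategy learnt in the long run by weakly better-response self-play is PSPACE-complete. For zero-sum games, we give a polynomial-time algorithm.

*Paper organisation:* Section II states the problems, and Section III defines the target sets of strategies. Section IV proves the results. Section V works through an example, and Section VI concludes.

**Notations.** We write $\Delta_S$ for the distributions on a finite set $S$, $\mathbf 1[\cdot]$ for an indicator, and $\operatorname{val}$ for the mixed value of a matrix game in which player 1 maximizes. Table I lists the main symbols.

*Table I: Notation*

| Symbol | Description |
|---|---|
| $\mathcal S$ | Deterministic stationary strategies |
| $J(s,t)$ | Payoff of $s$ against $t$ |
| $\mathbb Q_{\rm B}$, $\mathbb Q_{\rm N}$ | Strategies preferred by the BD and ND metrics |
| $\mathbb Q_{\rm ST}$, $\mathbb Q_{\rm WR}$ | Long-run strategies of the two self-plays |
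| $\mathbb Q_{\rm E}$ | Strategies used in equilibrium commitments |

## II. Problem Statement

### A. Stochastic Games and Their Meta-Games

A two-player stochastic game $G$ has a finite state set $\mathcal X$, an initial distribution $d$, finite action sets $\mathcal A^i(x)$, rewards $R^i(x,a,b)$ and transition probabilities $P(y\mid x,a,b)$. The transition probabilities may sum to less than one. With the remaining probability, play *stops*, meaning that it enters an absorbing state without rewards. All data are rational and listed in binary, with total length $|G|$. The discount factor $\beta\in(0,1)$ is an arbitrary rational constant.

A *strategy* of player $i$ is an element of $\mathcal S^i=\prod_x\mathcal A^i(x)$. A pair $(s,t)$ determines a transition matrix $P_{st}$, reward vectors $R^i_{st}$ and payoffs
$$J^i(s,t)=d^\top(I-\beta P_{st})^{-1}R^i_{st}.$$
These payoffs define the *meta-game*. We write $J=J^1$. The game is *zero-sum* if $R^2=-R^1$, and then $\operatorname{val}(G)$ denotes the value of the meta-game.

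The game is *symmetric* if an involution $x\mapsto\bar x$ exchanges the players, as swapping the colours does in a board game. Formally, $d(\bar x)=d(x)$, $\mathcal A^2(\bar x)=\mathcal A^1(x)$, and
$$P(\bar y\mid\bar x,b,a)=P(y\mid x,a,b),\qquad R^2(\bar x,b,a)=R^1(x,a,b).$$
Player 2 uses $t\in\mathcal S:=\mathcal S^1$ by playing $t(\bar x)$ at $x$. Then $J^2(s,t)=J(t,s)$, so the meta-game is symmetric in the sense of [1].

Every game $H$ has a symmetric *double*, in which a fair coin assigns the two roles of $H$. Its state space consists of two copies of that of $H$. A strategy is a pair $(u,v)\in\mathcal S^1_H\times\mathcal S^2_H$, and
$$J\big((u,v),(u',v')\big)=\tfrac12J^1_H(u,v')+\tfrac12J^2_H(u',v).\tag{1}$$
The double of a zero-sum game is zero-sum.

### B. Problem of Interest

Each player submits one strategy without seeing the other submission. The choice may be random, so a *commitment* is a lottery $\mu\in\Delta_{\mathcal S}$ drawn once before play. A *randomized stationary strategy*, in contrast, draws a fresh action at every visit.

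**Problem 1** (Strategy evaluation). How hard is it to find a strategy that an equilibrium commitment uses, or that the BD or ND metric prefers?

**Problem 2** (Strategy learning). How hard is it to find, by any method, a strategy that self-play returns in the long run?

Finding a strategy in a set $\mathbb Q$ is called *hard* for a complexity class if every language in the class can be decided in polynomial time by constructing one game and receiving an arbitrary element of its set $\mathbb Q$. It is *complete* if an element can also be found within the resources of that class.

## III. Strategy Evaluation and Learning

### A. Sink Equilibrium

**Definition 1** ([4]). A *sink equilibrium* (SE) of a digraph is a strongly connected component that no edge leaves.

### B. Strategy Evaluation

**Definition 2** ([1]). The *best-response digraph* on $\mathcal S$ has an edge $s\to s'$ when $s'$ maximizes $J(\cdot,s)$. The *non-dominated digraph* has an edge $s\to s'$ when $J(s',t)\ge J(s,t)$ for some $t$. The unions of their SEs are $\mathbb Q_{\rm B}$ and $\mathbb Q_{\rm N}$, respectively.

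**Definition 3.** The set $\mathbb Q_{\rm E}$ is the union of the supports of all commitments $\mu$ for which $(\mu,\mu)$ is a Nash equilibrium of the meta-game. In a symmetric zero-sum game, $\mu$ is *$\varepsilon$-optimal* if $J(\mu,t)\ge-\varepsilon$ for every $t\in\mathcal S$.

In the zero-sum case, the equilibrium commitments are exactly the $0$-optimal ones.

### C. Strategy Learning

The two self-play algorithms of [1] are walks on $\mathcal S\times\mathcal S$ that change one strategy at a time.

**Definition 4** ([1]). In the *strictly best-response digraph*, the mover switches to a best response and strictly gains. In the *weakly better-response digraph*, the mover switches to any strategy that does not lower its payoff. The strategies occurring in SEs of these digraphs form $\mathbb Q_{\rm ST}$ and $\mathbb Q_{\rm WR}$, respectively.

**Lemma 1** (Upper bounds). *For each of $\mathbb Q_{\rm B},\mathbb Q_{\rm N},\mathbb Q_{\rm ST},\mathbb Q_{\rm WR}$, membership can be decided and an element found in polynomial space. In zero-sum games, an element of $\mathbb Q_{\rm E}$ can be found in exponential time.*

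*Proof.* Nodes have polynomial length, and edges can be tested in polynomial space. By Savitch's theorem, so can reachability. A node belongs to an SE exactly when every node reachable from it can reach it in return. Enumerating the nodes proves the first claim. For the second, solve the meta-game by linear programming. ∎

## IV. Complexity of Evaluation and Learning

Table II summarizes this section. We prove the three lower bounds first and then treat the tractable cases.

*Table II: Complexity of finding one strategy in a symmetric stochastic game*

| Target | Zero-sum | General-sum | Theorem |
|---|---|---|---|
| $\mathbb Q_{\rm E}$ | EXP-complete | EXP-hard | 1 |
| $\mathbb Q_{\rm B}$, $\mathbb Q_{\rm ST}$ | PSPACE-complete | PSPACE-complete | 2 |
| $\mathbb Q_{\rm WR}$ | Polynomial | PSPACE-complete | 3, 4 |
| $\mathbb Q_{\rm N}$ | Polynomial | Polynomial | 4 |

### A. Optimal Commitment

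The reward at a state cannot depend on where play came from. We first show that commitment effectively removes this restriction.

A *network* is a stochastic game without rewards, together with entry states $z_1,\dots,z_K$, distinct terminal *exits* $h_1,\dots,h_K$, and weights $w_k\in[-1,1]$. Let $g_{kl}(s,t)$ be the discounted probability of reaching $h_l$ from $z_k$, where arrival after $\tau$ steps counts $\beta^\tau$. The network defines the matrix game
$$M(s,t)=\frac1K\sum_{k=1}^K w_k\,g_{kk}(s,t).$$
Thus a payment is made only when the exit matches the entry. The actions taken along the way cannot depend on that entry.

**Lemma 2** (Commitment simulates hidden information). *Given a network and a rational $\eta\in(0,1/2]$, one can construct in polynomial time a zero-sum stochastic game $H$, with rewards in $[-1,1]$, such that*
$$\Big|\frac{2}{\eta\beta}\operatorname{val}(H)-\operatorname{val}(M)\Big|\le4\eta.$$

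*Proof.* Turn each exit $h_k$ into a state at which both players choose a sign, and let $e_k\in\{\pm1\}$ be the product of their signs. Player 1 receives $e_kw_k$. If $e_k=1$, play moves to $z_k$ with probability $\eta$. In all other cases it stops. The initial state is uniform on the exits.

Fix both strategies. The payoffs $V_k$ from the states $h_k$ satisfy
$$V_k=e_kw_k+\eta\beta\,\frac{1+e_k}{2}\sum_l g_{kl}V_l.$$
Since $\sum_lg_{kl}\le1$, we have $|V_l|\le2$, and hence $|V_l-e_lw_l|\le2\eta\beta$. Substitution gives
$$\Big|V_k-e_kw_k-\eta\beta\,\frac{1+e_k}{2}\sum_lg_{kl}e_lw_l\Big|\le2\eta^2\beta^2.\tag{2}$$
For network strategies $(s,t)$, let $\bar J(s,t)$ be the payoff averaged over uniform $e\in\{\pm1\}^K$. We have $\mathbb E[e_k]=0$ and $\mathbb E[(1+e_k)e_l]=\mathbf 1[k=l]$. Averaging (2) over $e$ and $k$ therefore yields
$$\Big|\frac{2}{\eta\beta}\bar J(s,t)-M(s,t)\Big|\le4\eta.$$

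Either player can make $e$ uniform and independent of both network strategies, by drawing its own signs uniformly and independently of everything else. This is a jointly controlled lottery [19]. Each player can thus guarantee $\operatorname{val}(\bar J)$, so $\operatorname{val}(H)=\operatorname{val}(\bar J)$. ∎

We next show what networks can express. In an *equality game*, the players choose bit strings $a$ and $b$ of prescribed lengths, and player 1 receives
$$E(a,b)=\sum_k c_k\,\mathbf 1[A_k(a)=B_k(b)].$$
The input lists the rationals $c_k$ and the Boolean circuits $A_k,B_k$, which have $n_k\ge1$ output bits each. We call the $k$th summand *test $k$*.

**Lemma 3** (Networks simulate equality games). *Given $E$, one can construct in polynomial time a rational $\lambda>0$ and a network, with at most three actions per player and state, such that $\operatorname{val}(M)=\lambda\operatorname{val}(E)$.*

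*Proof.* Let $\Psi^1$ be a conjunction of clauses of size at most three whose satisfying assignments are the correct evaluations of all the circuits $A_k$ on a common input. Give each output position $(k,i)$ a separate variable, tied to its gate by two clauses. We may then assume that every clause has distinct variables and contains at most one output variable. Define $\Psi^2$ likewise from the circuits $B_k$. Player $i$ owns the variables and clauses of $\Psi^i$.

There is one exit for each clause and one for each test, giving $K$ exits in total. The other states are as follows.

- Each non-output variable has a state, where its owner chooses its value.
- The two output variables at position $(k,i)$ share a state $y_{k,i}$, where each player chooses the value of its own variable.
- Each clause has a state, where its owner selects one of its literals. Play then moves to the state of that variable.

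From a variable state, play moves with probability $1/K$ to the exit of each clause containing a literal falsified at that state. If the two bits chosen at $y_{k,i}$ agree, play also moves with probability $1/K$ to $y_{k,i+1}$, where $y_{k,n_k+1}$ is the exit of test $k$. These probabilities sum to at most one. The entry of a clause is its own state, and the entry of test $k$ is $y_{k,1}$.

A walk from a clause $C$ visits the selected variable and possibly later output states of the same test. None of those later states carries a variable of $C$. Consequently,
$$g_{CC}=\frac{\beta^2}{K}\mathbf 1[\text{the selected literal is false}],\qquad g_{kk}=\Big(\frac\beta K\Big)^{n_k}I_k,$$
where $I_k$ indicates that the two strings chosen for test $k$ agree.

Let $N^i$ count the false literals selected by player $i$, and put $\Lambda=1+2\sum_k|c_k|$. For a small enough $\lambda$ of polynomial bit length, we can choose weights in $[-1,1]$ so that
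$$M=\lambda\Big(\sum_kc_kI_k-\Lambda N^1+\Lambda N^2\Big).$$
The number $N^i$ depends only on the strategy of player $i$. Any strategy with $N^i>0$ is therefore strictly dominated by any strategy with $N^i=0$. Deleting the former leaves $\lambda E$, up to duplicate strategies. ∎

We use the following theorem of Feige and Kilian [17]. *For every language in EXP, there is a probabilistic polynomial-time referee, exchanging private messages with two competing players of perfect recall, whose acceptance probability under optimal play is at least $2/3$ on members and at most $1/3$ on non-members.* The next lemma is a penalty version of the sequence form [20].

**Lemma 4** (Equality games simulate referees). *Given such a referee and an input, one can construct in polynomial time an equality game $E$ and a rational $c>0$ such that $\operatorname{val}(E)=c\,\nu$, where $\nu$ is the acceptance probability under optimal play.*

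*Proof.* After padding, the referee uses coins $\omega\in\{0,1\}^r$, and the players' chronological views are strings $v,v'\in\{0,1\}^r$. A fixed schedule marks each position as incoming or outgoing. Let $\chi(\omega,v,v')$ indicate that the views are consistent with the referee on coins $\omega$ and that the referee accepts. Under behavior strategies, the acceptance probability is
$$2^{-r}\sum_{\omega,v,v'}\chi(\omega,v,v')\,\pi(v)\pi'(v'),$$
where $\pi(v)$ and $\pi'(v')$ are the products of the conditional probabilities of the outgoing bits.

In the equality game, player 1 chooses a main string $(v,\omega,\tilde v)\in\{0,1\}^{3r}$, and player 2 chooses a main string $v'$. The first test is
$$E_0=\mathbf 1\big[(\chi(\omega,v,\tilde v),\tilde v)=(1,v')\big].$$
Call the incoming positions of $v,v'$ and all positions of $\omega,\tilde v$ *chance positions*. A distribution on main strings is *fair* if every chance bit is uniform given the preceding bits. Fair distributions are exactly those obtained by running a behavior strategy on uniform chance bits. If the two views have $\iota$ incoming positions in total, then for fair $p,q$,
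$$E_0(p,q)=2^{-r-\iota}\Pr(\text{accept}).\tag{3}$$

Each player also issues a *challenge* for every chance position $i$ of the opponent, by naming an $i$-bit string. It receives $1$ if this string is a prefix of the opponent's main string. It pays $1$ if the string with its last bit flipped is such a prefix. A challenge consists of two equality tests. Let $E$ be $2^{-3r}E_0$ plus the net challenge payments to player 1.

Write $q(y)$ for the probability of a prefix $y$ under $q$. The best challenges against $q$ earn
$$D(q)=\sum_{i\text{ chance}}\ \max_{y\in\{0,1\}^{i-1}}|q(y0)-q(y1)|,$$
and every challenge earns zero if $q$ is fair. Obtain a fair $\hat q$ by making the chance bits uniform and keeping the other conditional laws, chosen arbitrarily after null prefixes. Couple $q$ and $\hat q$ bit by bit. The probability that they first differ at a chance position $i$ is at most $\frac12\sum_y|q(y0)-q(y1)|$. Their total variation distance is therefore at most $2^{3r}D(q)$.

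Consider any mixed strategy of player 2, with main-string distribution $q$. Let player 1 use the best challenges and the fair distribution $p$ of an optimal behavior strategy. By (3), its payoff is
$$2^{-3r}E_0(p,q)+D(q)\ \ge\ 2^{-3r}E_0(p,\hat q)\ \ge\ 2^{-4r-\iota}\nu.$$
The minimax theorem gives $\operatorname{val}(E)\ge2^{-4r-\iota}\nu$. Exchanging the players gives the reverse inequality. ∎

**Theorem 1** (Optimal commitment). *Consider symmetric zero-sum stochastic games with rewards in $[-1,1]$ and at most three actions per player and state.*

*(i) Finding a strategy in $\mathbb Q_{\rm E}$ is EXP-complete. In particular, no deterministic polynomial-time algorithm does so.*

*(ii) If a randomized algorithm samples from an $\varepsilon$-optimal commitment in time polynomial in $|G|$ and $\log(1/\varepsilon)$, then $\mathrm{EXP}=\mathrm{BPP}$.*

*(iii) There is $\varepsilon_0>0$, depending only on $\beta$, such that sampling from an $\varepsilon_0$-optimal commitment in randomized polynomial time implies $\mathrm{NP}\subseteq\mathrm{BPP}$.*

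*Proof.* Suppose that a network satisfies either $\operatorname{val}(M)\ge m_0+\kappa$ or $\operatorname{val}(M)\le m_0-\kappa$, for known rationals $|m_0|\le1$ and $\kappa\in(0,1]$. We construct a game whose good commitments reveal which case holds.

Apply Lemma 2 with $\eta=\kappa/8$. Add a new initial state at which player 1 either enters $H$ or stops with reward $\theta=\eta\beta^2m_0/2$. Call this game $H'$, and put $\gamma=\eta\beta^2\kappa/4$. In the first case $\beta\operatorname{val}(H)\ge\theta+\gamma$, and in the second $\beta\operatorname{val}(H)\le\theta-\gamma$.

A lottery that enters with probability $p$ guarantees at most $(1-p)\theta+p\beta\operatorname{val}(H)$, whereas $\operatorname{val}(H')=\max\{\theta,\beta\operatorname{val}(H)\}$. Let $G$ be the double of $H'$. By (1), the first marginal of an $\varepsilon$-optimal commitment in $G$ guarantees $\operatorname{val}(H')-2\varepsilon$ in $H'$. Hence
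$$\Pr(\text{the sampled strategy makes the inferior initial choice})\le2\varepsilon/\gamma.\tag{4}$$

Regarding (i) and (ii), Lemmas 3 and 4 supply such a network for every language in EXP, with $m_0$ and $\kappa$ of polynomial bit length. By (4) with $\varepsilon=0$, every element of $\mathbb Q_{\rm E}$ reveals the answer. Lemma 1 and the time hierarchy theorem complete (i). Taking $\varepsilon=\gamma/6$ proves (ii).

Regarding (iii), there are constants $c>c'$ for which it is NP-hard to distinguish cubic graphs on $K$ vertices with maximum cut at least $cK$ from those with maximum cut at most $c'K$ [21]. Give each vertex $i$ an entry $z_i$, an exit $h_i$ and weight $1$. At $z_i$, player 1 chooses a bit. Bit $1$ leads to the entry of each neighbour with probability $\zeta/3$, and bit $0$ leads to the exit of each neighbour with probability $1/3$.

The walks $z_i\to z_j\to h_i$ correspond to the cut edges. Longer walks from $z_i$ have total probability at most $\zeta^2$. Therefore
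$$0\le\frac{9}{\zeta\beta^2}M(s)-\frac{\operatorname{cut}(s)}K\le9\zeta.$$
For a constant $\zeta<(c-c')/9$, we can take $m_0$ and $\kappa$ to be constants. Then (4) proves the claim with $\varepsilon_0=\gamma/6$. ∎

**Remark 1.** In these same games, value iteration computes a randomized stationary strategy guaranteeing $-\varepsilon$ in time polynomial in $|G|$ and $\log(1/\varepsilon)$ [6]. The hardness comes from drawing the actions only once. Simultaneous moves are also essential, since turn-based zero-sum games have deterministic optimal strategies.

### B. Best Responses

Theorem 1 uses repeated visits to a state. Best-response sinks are hard even when no state is revisited. We show this by letting the second step of a game keep time while the first step computes.

A *clock automaton* has distinct odd primes $p_1,\dots,p_k$, written in unary, and a finite set $\mathcal C$ of control states arranged in $T\ge3$ cyclically ordered layers. Each $q\in\mathcal C$ has an index $j(q)$ and two successors $q^+,q^-$ in the next layer, which may coincide. The automaton acts on $\mathcal C\times\prod_j\mathbb Z_{p_j}$ by
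$$f(q,z)=\begin{cases}(q^+,z+1),&z_{j(q)}=0,\\(q^-,z+1),&z_{j(q)}\ne0,\end{cases}$$
where $z+1$ advances every coordinate.

We reduce from the PSPACE-complete problem of evaluating
$$\Phi=\exists y_1\forall y_2\cdots\exists y_{n-1}\forall y_n\ \phi(y),$$
where $n\ge2$ and $\phi$ is in conjunctive normal form. Let $\alpha^*\in\{0,1\}$ be its truth value. The following lemma adapts the bottleneck computations of Cai and Furst [22], which build on Barrington's theorem [23].

**Lemma 5** (Computing with clocks). *From $\Phi$, one can construct in polynomial time a clock automaton and points $w_0,w_1$ such that:*

*(i) $f$ has exactly one cycle, and $\alpha^*$ is computable in polynomial time from any point on it;*

*(ii) $w_{\alpha^*}$ lies on the cycle, while $w_{1-\alpha^*}$ needs at least $8^n$ steps to reach it.*

*Proof.* The value of $\Phi$ is that of a complete binary NAND tree with leaves $\phi(y)$. For each five-cycle $\pi$ in the symmetric group $S_5$, fix five-cycles $\pi_0,\pi_1$ with $\pi_0\pi_1\pi_0^{-1}\pi_1^{-1}=\pi^{-1}$; these exist by [23].

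For each node $y$, we define a word $W(y,\pi)$ over $S_5$ of length $8^{n-|y|}$. Its product will be $\pi$ if the node is true and the identity otherwise. At a leaf, take that single letter. At an inner node, take
$$W(y0,\pi_0)\,W(y1,\pi_1)\,W(y0,\pi_0^{-1})\,W(y1,\pi_1^{-1})\,\pi$$
and pad with identities. The first four blocks multiply to $\pi^{-1}$ if both children are true and to the identity otherwise, as required.

Fix a word for the root. Its letter $W_u$ at position $u$ is computable in logarithmic space from $\Phi$ and $u$. Indeed, scanning the octal digits of $u$ tracks the current five-cycle. The digits either select a constant letter or specify a leaf, at which $\phi$ is evaluated.

Take the first $k=3n$ odd primes. Their product $N$ exceeds $8^n$, and we pad the word with identities to length $N$. For $(g,\alpha)\in S_5\times\{0,1\}$ and $0\le u<N$, define the update
$$(g,\alpha)\mapsto\begin{cases}(gW_u,\alpha),&u<N-1,\\(\mathrm{id},\mathbf 1[g\ne\mathrm{id}]),&u=N-1.\end{cases}\tag{5}$$
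The binary digits of $u$ are computable in logarithmic space from its residues modulo the $p_j$ [24]. Thus, with $\Phi$ fixed, (5) is computed by a machine that has polynomially many configurations, runs for polynomially many steps, and accesses $u$ only by requesting residues.

Let $T$ be a power of two that is polynomially bounded and exceeds $p_k$ times this running time. In layer $\ell\in\{0,\dots,T-1\}$, let the clocks represent the unique $u\in\mathbb Z_N$ with
$$z_j\equiv Tu+\ell\pmod{p_j}\quad\text{for all }j.$$
This number stays constant during a pass through the layers and increases by one between passes.

The control states record the layer and the machine configuration. To answer a request for residue $j$, the automaton tests clock $j$ until it reads zero, which takes at most $p_j$ steps. If this happens in layer $\ell$, the residue is $-\ell T^{-1}\bmod p_j$. After the machine halts, the automaton waits and carries the output into layer $0$. That layer consists exactly of the starting configurations $(g,\alpha)$. Any transition left unspecified goes to an arbitrary state in the next layer.

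Every full pass now performs (5). Each orbit therefore reaches $w_\alpha:=((\mathrm{id},\alpha),0)$ for some $\alpha$, and reaches $w_{\alpha^*}$ after $N$ further passes. This proves that the cycle is unique. On the cycle, layer $0$ always carries $\alpha^*$, which can be read after at most $T$ steps. Starting from $w_{1-\alpha^*}$, the first $N$ visits to layer $0$ carry the other bit. This proves (ii). ∎

**Theorem 2** (BD metric and strictly best-response self-play). *For each of $\mathbb Q_{\rm B}$ and $\mathbb Q_{\rm ST}$, finding an element and deciding membership are PSPACE-complete. This holds for symmetric zero-sum games that stop after at most two steps, in which all best responses are unique and an optimal commitment is computable in polynomial time.*

*Proof.* Take the automaton of Lemma 5. The game has states $x_0,x_1,\dots,x_k$ and starts at $x_0$. Both players have action set $\mathcal C$ at $x_0$ and $\mathbb Z_{p_j}$ at $x_j$. The reward to player 1 at $x_j$ is $r_j(a,b)-r_j(b,a)$, with $r_j$ as follows.

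For $j\ge1$, put
$$r_j(a,b)=\mathbf 1[a=b+1]\,(1+\mathbf 1[b=0]),$$
and let play stop afterwards. At $x_0$, put $r_0(q^+,q)=1$, and put $r_0(q^-,q)=1+3\beta/4$ if $q^-\ne q^+$. All other values of $r_0$ are zero.

From $x_0$, each $x_j$ with $j\ge1$ receives probability $1/(2k)$. An additional probability $1/2$ goes to $x_{j(b)}$ if $a=b^+$, and to $x_{j(a)}$ if $b=a^+$. Since $T\ge3$, two control states cannot be successors of each other. The game is thus well defined and zero-sum, and it is symmetric under the identity involution.

Fix an opposing strategy $(q,z)$. Every clock state has positive probability. Its unique best action is $z_j+1$, which earns $1+\mathbf 1[z_j=0]$. Apart from a common term, the actions at $x_0$ then earn
$$q^+:\ 1+\frac\beta2+\frac\beta2\mathbf 1[z_{j(q)}=0],\qquad q^-\ne q^+:\ 1+\frac{3\beta}4,$$
and every other action earns at most zero. Hence the unique best response is $f(q,z)$, and $\mathbb Q_{\rm B}$ is the cycle of $f$.

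We have $f^2(s)\ne s$ for every $s$, because $T\ge3$. Strictly best-response self-play therefore never stops, and after its first move it produces successive iterates of $f$. So $\mathbb Q_{\rm ST}=\mathbb Q_{\rm B}$. Any element of this set reveals $\alpha^*$, and $w_1$ belongs to it exactly when $\Phi$ is true. Lemma 1 gives the upper bounds.

Finally, each of the $k+1$ reward matrices is skew-symmetric. Solve each by linear programming, and draw the actions independently from the solutions. Each step then has nonnegative expected reward against every opponent, so this commitment is optimal. ∎

**Remark 2.** In these games, every response other than the best loses at least $\beta/(2k)$. Best responses of inverse-polynomial accuracy therefore follow the same walk. The horizon is also the smallest possible, unless $\mathrm P=\mathrm{PSPACE}$. For a one-step game, the best-response digraph is a direct product of polynomial-size digraphs, one for each set $\{x,\bar x\}$. Choosing a node from an SE of each factor gives an element of $\mathbb Q_{\rm B}$.

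### C. Better Responses

Better responses are harder to control, because a gain at one state can pay for a mistake at another. We use a computation that changes one bit at a time, and make every harmful mistake cost more than the available gain.

A *rule system* on $m$ bits is a list of rules $\rho$, each with a subcube $C_\rho\subseteq\{0,1\}^m$, a position $i(\rho)$ and a bit $b(\rho)$. The subcubes partition $\{0,1\}^m$, and coordinate $i(\rho)$ equals $1-b(\rho)$ throughout $C_\rho$. Applying the rule flips that coordinate.

We assume that each set $\Sigma_i=\{\rho:i(\rho)=i\}$ is nonempty, and put $\Sigma=\prod_i\Sigma_i$. An element $v\in\Sigma$ records the rule that last wrote each position, and represents the bit string $[v]=(b(v_i))_i$. If $[v]\in C_\rho$, let $\varphi(v)$ be $v$ with coordinate $i(\rho)$ replaced by $\rho$.

**Lemma 6** (Computing one bit at a time). *From $\Phi$, one can construct in polynomial time a rule system and points $v_0,v_1\in\Sigma$ such that $(\varphi,v_0,v_1)$ has both properties in Lemma 5.*

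*Proof.* Encode $f$ by a Boolean circuit of fan-in two, sending invalid encodings to $w_0$. Use one register for each input and each gate. Write a program that evaluates the gates in order and then copies the output gates into the input registers. Each instruction has the form $r\leftarrow g$, where $g$ reads at most two registers other than $r$. Insert $r\leftarrow\neg g$ immediately before it. Pad the program to a length $2^h\ge4$ by repeating its last instruction.

Add an $h$-bit program counter that follows a cyclic Gray code. There is one rule for each value of the counter and of the registers in the current instruction. If the target register has the wrong value, the rule flips it. Otherwise, the rule advances the counter by flipping one bit. This is a rule system of polynomial size.

Call one execution of the program a *round*. A round takes between $2^h$ and $2^{h+1}$ steps and flips every bit at least once. It replaces the input $w$ by $f(w)$ and leaves all other bits determined by $w$. After two rounds, the recorded rules are also determined by $w$. Call the resulting element $\Gamma(w)\in\Sigma$. A further round takes $\Gamma(w)$ to $\Gamma(f(w))$.

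Every orbit of $\varphi$ therefore passes through $\Gamma(w_{\alpha^*})$, so its cycle is unique. At the end of any round executed on this cycle, the input registers hold a periodic point of $f$, from which Lemma 5 recovers $\alpha^*$. Set $v_\alpha=\Gamma(w_\alpha)$. The orbit of $v_{1-\alpha^*}$ stays off the cycle for at least $8^n-4$ rounds, and hence for at least $8^n$ steps. ∎

**Lemma 7** (Leader and follower). *Given a rule system, one can construct in polynomial time a stochastic game $H$ with $\mathcal S^1=\mathcal S^2=\Sigma$ and the following property. There are $\lambda>0$, functions $h^1,h^2$ and integer losses $\ell^1,\ell^2$ such that*
$$|\lambda J^1(u,v)+\ell^1(u,v)-h^1(v)|<\tfrac14,\qquad|\lambda J^2(u,v)+\ell^2(u,v)-h^2(u)|<\tfrac14.$$
*The losses are $(1,0)$ if $u=v$ and $(0,2)$ if $u=\varphi(v)$. Otherwise both are at least $4$.*

*Proof.* Let $e_\rho(c)$ count the coordinates other than $i(\rho)$ at which $c\in\{0,1\}^m$ violates $C_\rho$. This is an affine function of $c$. Define scores
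$$(U^1_i,U^2_i)=\begin{cases}(0,0),&u_i=v_i,\\ \big(1-5e_{u_i}([v]),\,-2-5e_{u_i}([u])\big),&b(u_i)\ne b(v_i),\\(-4,-4),&\text{otherwise},\end{cases}$$
and put $\ell^1=1-\sum_iU^1_i$ and $\ell^2=-\sum_iU^2_i$.

For player 1, the unique rule applicable to $[v]$ scores $1$, and every other departure from $v$ scores at most $-4$. For player 2, every disagreement scores at most $-2$. A single disagreement scores exactly $-2$ when $u=\varphi(v)$, and at most $-4$ otherwise. The losses are therefore as stated.

The two scores have the same linear coefficients:
$$U_i^1=\alpha_i^1+\sum_j\omega_{ij}[v]_j,\qquad U_i^2=\alpha_i^2+\sum_j\omega_{ij}[u]_j.$$
Here $\omega_{ij}\in\{0,\pm5\}$ and $|\alpha_i^1|,|\alpha_i^2|\le9m$, and all these coefficients depend only on $(u_i,v_i)$.

Take states $x_1,\dots,x_m$ with the uniform initial distribution, and give both players the action set $\Sigma_i$ at $x_i$. With $\eta=1/(2000m^3)$, define
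$$P(x_j\mid x_i,u_i,v_i)=\eta(5+\omega_{ij}),\quad R^1=b(v_i)+\beta\eta\alpha^1_i,\quad R^2=b(u_i)+\beta\eta\alpha^2_i.$$
The row sums of $P$ are at most $10m\eta\le1/2$, and the rewards have absolute value at most $2$. The value vector of player 1 thus satisfies $\|V\|_\infty\le4$. Expanding $V=R^1+\beta PR^1+\beta^2P^2V$ and summing over the states gives
$$mJ^1(u,v)=(1+5m\beta\eta)\sum_j[v]_j+\beta\eta\sum_iU_i^1+\xi,$$
where $|\xi|\le(90+400)\beta^2m^3\eta^2$. The first term depends only on $v$. Multiplying by $\lambda=m/(\beta\eta)$ after dividing by $m$ leaves an error of at most $490m^3\eta<1/4$. The calculation for player 2 is the same. ∎

**Theorem 3** (Weakly better-response self-play). *In symmetric stochastic games, finding an element of $\mathbb Q_{\rm WR}$ and deciding membership in it are PSPACE-complete, even when the SE is unique.*

*Proof.* Apply Lemma 7 to the system of Lemma 6, and let $G$ be the double of $H$. Write $\Omega$ for the cycle of $\varphi$. A joint strategy of $G$ consists of two *pairs* $(u,v)$ of $H$. Each player is the leader in one pair and the follower in the other.

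By (1), a player's payoff multiplied by $2\lambda$ equals minus its total loss, plus a term that it does not control, plus an error smaller than $1/2$. Losses are integers. Hence a move that decreases the total loss is an improvement, and a move that increases it is forbidden.

From any joint strategy, we can work on one pair at a time. The follower copies the leader, the leader applies $\varphi$, the follower copies again, and so on. Every change is an improvement. For each $v\in\Omega$, this brings both pairs to $(v,v)$. The SE is therefore unique, it consists of the joint strategies reachable from that one, and
$$v\in\Omega\ \Longrightarrow\ (v,v)\in\mathbb Q_{\rm WR}.\tag{6}$$

Call a pair *aligned* if $u\in\{v,\varphi(v)\}$, and call $\varphi(v)$ its *front*. When both pairs are aligned, each player has total loss at most $3$. Breaking an alignment costs at least $4$, so every permitted move preserves both alignments. A leader's move does not change the front. For the follower, there are two cases.

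Case 1: $u=v$. Any change raises the follower's loss by at least $2$, while the same player can save at most $1$ in the other pair. So $v$ cannot change.

Case 2: $u=\varphi(v)$. The new choice $v'$ satisfies either $\varphi(v')=u$ or $v'=u$. The front stays fixed or advances by one step.

Thus both fronts remain in $\Omega$ throughout the SE, which gives
$$(u,v)\in\mathbb Q_{\rm WR}\ \Longrightarrow\ \varphi(v)\in\Omega.\tag{7}$$
By (7) and Lemma 6, every element of $\mathbb Q_{\rm WR}$ reveals $\alpha^*$. By (6) and (7), the strategy $(v_1,v_1)$ belongs to $\mathbb Q_{\rm WR}$ exactly when $\Phi$ is true. Lemma 1 gives the upper bounds. ∎

In Theorems 2 and 3, the game has size polynomial in that of $\Phi$, and an episode advances the computation by at most one step. Starting from the wrong truth value gives an unconditional bound.

**Corollary 1** (Number of episodes). *For either self-play algorithm, there is an infinite family of symmetric games and initial joint strategies for which every run needs $2^{|G|^{\Omega(1)}}$ episodes to enter an SE.*

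### D. Tractable Cases

For zero-sum games, [7] gives $\mathbb Q_{\rm E}\subseteq\mathbb Q_{\rm WR}$. By Theorem 1, this inclusion does not yield an efficient algorithm. We instead round a randomized stationary strategy, using a determinant identity of Attia and Oliu-Barton [25].

**Theorem 4** (Polynomial-time cases). *For a symmetric stochastic game:*

*(i) an element of $\mathbb Q_{\rm N}$ can be found in polynomial time;*

*(ii) if the game is zero-sum, an element of $\mathbb Q_{\rm WR}$ can be found in polynomial time.*

*Proof.* Regarding (i), compute a best response $s$ to any strategy by solving a Markov decision process. Every node of the non-dominated digraph has an edge to $s$, so $s\in\mathbb Q_{\rm N}$.

Regarding (ii), let $n=|\mathcal X|$ and define
$$D(s,t)=\det(I-\beta P_{st}),\qquad W(s,t)=D(s,t)J(s,t).$$
The eigenvalues of $\beta P_{st}$ have modulus less than one, so $0<D\le2^n$. The involution conjugates $P_{st}$ to $P_{ts}$. Hence $D$ is symmetric and $W$ is skew-symmetric. Let $B$ be the product of the denominators of all entries of $d$, $R^1$ and $\beta P$. By Cramer's rule, every entry of $W$ is an integer multiple of $w=B^{-n-1}$.

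By symmetry, the value in randomized stationary strategies is zero. Value iteration [6] finds such a strategy $\sigma$ with $J(\sigma,t)\ge-\delta$ for all $t$, where
$$\delta=\frac{w}{2^{n+1}|\mathcal S|}.$$
This takes polynomial time, since $\log(1/\delta)$ is polynomial in $|G|$. Output the strategy $s^\circ$ that chooses a most likely action of $\sigma$ at every state.

To prove correctness, put $\hat\sigma(s)=\prod_x\sigma(s(x)\mid x)$, so that $\hat\sigma(s^\circ)\ge1/|\mathcal S|$. Cramer's rule expresses $W$ as a linear combination of determinants whose row $x$ depends only on the actions at $x$. Multilinearity in the rows gives
$$\sum_s\hat\sigma(s)W(s,t)=D(\sigma,t)J(\sigma,t)\ge-2^n\delta.\tag{8}$$

Fix an SE of the weakly better-response digraph, and let $Z$ be the set of strategies $s$ for which $(s,s)$ belongs to it. The set $Z$ is nonempty, since at any joint strategy a player with nonpositive payoff may copy its opponent. If $t\in Z$ and $J(s,t)\ge0$, the path $(t,t)\to(s,t)\to(s,s)$ shows that $s\in Z$. Therefore
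$$W(s,t)\le-w\qquad(s\notin Z,\ t\in Z).$$

Let $p=\hat\sigma(Z)$. If $p=0$, then (8) fails for every $t\in Z$, so $p>0$. Average (8) over $t\in Z$ with weights $\hat\sigma(t)/p$. The terms with $s\in Z$ cancel by skew-symmetry, leaving $(1-p)w\le2^n\delta$. Thus $1-p\le1/(2|\mathcal S|)<\hat\sigma(s^\circ)$, and so $s^\circ\in Z\subseteq\mathbb Q_{\rm WR}$. ∎

## V. Numerical Example

A four-state game displays the mechanism of Lemma 2. Let $\beta=1/2$, and start uniformly at $h_1$ or $h_2$. At $h_i$, both players choose a sign. If the signs agree, player 1 receives $1$ and play moves to $z_i$. Otherwise, player 1 receives $-1$ and play stops. At $z_i$, there is no reward and player 1 chooses a bit. Bit $1$ leads to $z_{3-i}$, and bit $0$ leads to $h_{3-i}$.

If signs may be redrawn at every visit, either player can make every expected reward zero. The value is then zero and the bits are irrelevant.

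Under commitment, either player can make the four patterns of agreement equally likely, but the pattern stays fixed during play. With bits $(1,0)$, the mean payoff from $h_1$ is $\frac12(\frac87-1)=\frac1{14}$, and that from $h_2$ is $\frac18\cdot\frac1{14}$. With bits $(0,0)$, it is $\frac14(\frac43+\frac34-1-1)=\frac1{48}$ from either state. With bits $(1,1)$, play never returns to a rewarded state. The averaged payoffs are:

| Bits | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| Payoff | $1/48$ | $9/224$ | $9/224$ | $0$ |

The meta-game has value $9/224$, and player 1 attains it only by making the two bits differ. Commitment has thus imposed a joint constraint on two states. Theorem 1 combines many constraints of this kind into a computation.

## VI. Conclusion

We classified the complexity of finding strategies to commit in two-player symmetric stochastic games. In zero-sum games, optimal commitment is EXP-complete, a strategy in a best-response sink is PSPACE-complete to find, and a strategy in a better-response sink can be found in polynomial time. In general-sum games, both sink problems are PSPACE-complete. These are worst-case bounds on the targets themselves, so changing the learning algorithm cannot avoid them. Two questions remain open: a matching upper bound for equilibrium commitments in general-sum games, and the complexity of better-response sinks in general-sum games of bounded horizon.
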